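# LINEARIZATION AND OPTIMAL CONTROL OF ANALYTIC IMPLICIT DIFFERENTIAL INCLUSIONS: CONTROLLABILITY IN PLACE OF INDEX AND CONSTANT RANK CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for implicit differential inclusions $\frac{d}{dt}[Ax]\in F(x,t)$, where $A$ is an arbitrary matrix and the graph of $F$ is given by real-analytic equations and smooth inequalities. Necessary conditions for such systems are usually derived under assumptions on the index, or on certain ranks near the optimal trajectory. We show that along an analytic trajectory these can be replaced by controllability of the linearized equations, meaning that they have a differential right inverse. Every analytic solution of the linearized equations is then tangent to an analytic family of exact solutions on the entire time interval, even if every point of the trajectory is singular. We deduce a linear test for local controllability. For analytic minimizers with controllable linearization we obtain Euler-Lagrange conditions with one distributional adjoint arc on the whole interval, and transversality conditions for Lipschitz costs and closed endpoint sets. Examples show that the optimality conditions can fail for $C^\infty$ equations, and for polynomial equations with uncontrollable linearization.

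**Key words.** optimal control, implicit differential inclusions, differential-algebraic equations, local controllability, Artin approximation, necessary optimality conditions

**AMS subject classification.** 49K21, 34A09, 49J52, 93B05, 12H05, 13B40.

## 1 Introduction

The subject of this paper is optimal control of *implicit differential inclusions*, in which only some combinations of the variables are differentiated. They cover differential-algebraic control systems of any index, and systems with state or mixed constraints. We consider the following problem $(P)$:

$$\text{minimize}\quad J[x]:=\varphi(x(a),x(b))+\int_a^b f(x(t),v(t),t)\,dt \tag{1.1}$$

over continuous arcs $x\colon[a,b]\to\mathbb R^{n_1}$ with $Ax(\cdot)$ Lipschitz continuous, subject to

$$v(t):=\frac{d}{dt}[Ax(t)]\in F(x(t),t)\quad\text{a.e. }t\in[a,b], \tag{1.2}$$

$$(x(a),x(b))\in\Omega . \tag{1.3}$$

Here $A$ is any constant $n_2\times n_1$ matrix, and

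$$F(x,t):=\{v\mid g(x,v,t)=0,\ h(x,v,t)\le0\} \tag{1.4}$$

for vector functions $g$ and $h$. Control variables are among the components of $x$ that $A$ annihilates. We write $z=(x,v)\in\mathbb R^n$.

Mordukhovich and Wang [18, Remark 6.3] proposed Euler-Lagrange and transversality conditions for (1.2) with singular $A$, to be obtained from neutral inclusions by letting the delay vanish. They returned to differential-algebraic systems, with a positive delay, in [19]. Example 6.4 below shows that the proposed conditions need an additional hypothesis.

The hypotheses used in the literature restrict the structure of the equations near the trajectory. De Pinho and Vinter [8] treat index one. Devdariani and Ledyaev [9] use a surjectivity condition for nonlinear systems, and Li and Ye [16] use a weak constraint qualification together with calmness. Structured systems of higher index are treated in [13]. For unstructured nonlinear systems of arbitrary index, the closest result is that of Kunkel and Mehrmann [15], who assume that certain ranks in the derivative array are locally constant. The linearization theory of [5] also requires a regular derivative array. See [4] for recent work on nonregular mixed constraints, and [11] for a module-theoretic approach to Euler-Lagrange equations.

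Simple systems violate these hypotheses. With $x_1,x_4\in\mathbb R$ and $x_2,x_3\in\mathbb C=\mathbb R^2$, consider

$$\dot x_1=x_4,\qquad \dot x_2=x_3,\qquad 0=(t+i)x_2+x_1-x_1x_3 . \tag{1.5}$$

For $x_1\ne0$ the last equation determines $x_3$, while for $x_1=0$ it constrains $x_2$. Thus the index changes at every point of the zero trajectory. The linearization along that trajectory is nevertheless controllable.

Our aim is to prove that, *for analytic equations and an analytic trajectory, controllability of the linearization suffices*. The central result, Theorem 4.2, realizes solutions of the linearized equations by analytic families of exact solutions on all of $[a,b]$. Nothing is assumed about the singular points. The families are global in time and depend on several parameters, so they can be used with endpoint and inequality constraints. This yields local controllability (Corollary 4.3) and necessary optimality conditions (Theorem 6.1).

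Analyticity of the equations and controllability cannot be dropped. Analyticity of the trajectory is a restriction of our method. Piecewise analytic trajectories are discussed in Remark 6.6, but we do not treat general measurable controls. We obtain a maximum condition only for convex velocity sets.

Differential right inverses were used systematically by Gromov [14], whose implicit function theorem needs them along all nearby arcs. We assume one only along the reference arc, and this yields only formal solutions. Formal solutions of differential equations cannot in general be approximated by convergent ones; see [7, 21] for the limits of approximation theorems in this setting. We follow the outline of Artin's proof [1], passing to the prime ideal of the formal solution and then using Weierstrass division and Newton's method. The main new step is that *the system defined by this prime ideal is generically controllable*. Its proof uses the description of controllability as absence of torsion [10], the classical fact that a zero-curvature equation produces total derivatives, and Newton diagrams for differential polynomials as in [2].

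Section 2 constructs the formal solutions, and Section 3 proves the controllability statement. Section 4 produces exact solutions. Section 5 prepares a tool from variational analysis. Section 6 contains the optimality conditions and the examples.

Throughout, $\partial=d/dt$, $\mathcal O$ is the ring of real functions analytic near $[a,b]$, and $k$ is its fraction field. For a differential ring $R$, we denote by $R[\partial]$ the ring of differential operators and by $R\{u\}$ the polynomials in the indeterminates $u_i^{(j)}$. For a field $R$, the fraction field of $R\{u\}$ is $R\langle u\rangle$. Gradients of $f,g,h$ are taken in $z$ and evaluated along the reference trajectory.

## 2 Formal approximations of implicit systems

Until Section 6 we consider only the equality part of (1.2),

$$\Phi(z):=\big(A\dot x-v,\ g(z,t)\big)=0 . \tag{2.1}$$

Its linearization along a solution $\bar z$ is

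$$L\zeta:=\big(A\dot\zeta_x-\zeta_v,\ \nabla g\,\zeta\big),\qquad \zeta=(\zeta_x,\zeta_v).$$

Our *standing assumptions* are the following.

**(H1)** $\bar z\in\mathcal O^n$ solves (2.1), and $g$ is real-analytic near the graph of $\bar z$.

**(H2)** There is a matrix $M$ over $\mathcal O[\partial]$ with $LM=I$.

The next statement, which is of a standard kind, explains why we call (H2) controllability.

**Proposition 2.1** *Under (H1), assumption (H2) holds if and only if the homogeneous adjoint system*

$$\Big(\frac{d}{dt}[A^*p],\,p\Big)=\nabla g^*\pi \tag{2.2}$$

*has no nonzero analytic solution on a subinterval of $[a,b]$ and no nonzero distributional solution supported at one point of $[a,b]$.*

**Proof.** System (2.2) is $L^*(p,\pi)=0$, so $M^*L^*=I$ excludes such solutions.

If (H2) fails, the left $\mathcal O[\partial]$-module $\mathcal L$ presented by $L^*$ is nonzero. Solutions of (2.2) are homomorphisms defined on $\mathcal L$. If $k\otimes\mathcal L\ne0$, this module has a quotient $k[\partial]/k[\partial]Q$ with $Q$ of positive order. A nonzero local solution of $Qy=0$ then gives an analytic solution of (2.2).

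Otherwise each element of $\mathcal L$ is annihilated by a product of factors $t-t_0$ with $t_0\in[a,b]$. A simple quotient of $\mathcal L$ is then generated by an element annihilated by one such factor. It is therefore isomorphic to the simple module $\mathcal O[\partial]/\mathcal O[\partial](t-t_0)$, which is spanned by the derivatives of the Dirac mass $\delta_{t_0}$. $\triangle$

For explicit control systems, (H2) is thus the usual controllability of the linearization. If $L$ has constant coefficients, the Smith form shows that (H2) is the Hautus condition: $L(s)$ has full row rank for every $s\in\mathbb C$.

Put

$$\Pi:=I-ML,\qquad \mathcal Z:=\{\zeta\in\mathcal O^n\mid L\zeta=0\}.$$

Then $L\Pi=0$, and $\Pi$ is the identity on $\mathcal Z$. In the constructions of Sections 2–4 we translate $\bar z$ to $0$. Then $\Phi(z)=Lz+R(z,t)$, where $R$ is analytic and $R=O(|z|^2)$.

Let $\mathcal B$ be the integral domain of formal sums $\sum_{j\ge0}b_j$, where $b_j\in\mathcal O\{u_1,\dots,u_n\}$ is homogeneous of degree $j$. Series of this type appear in the study of flatness [3]. The equation

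$$\Psi+M\,R(\Psi,t)=\Pi u \tag{2.3}$$

determines, degree by degree, a unique $\Psi=\Pi u+\dots\in\mathcal B^n$. Applying $L$ gives $\Phi(\Psi)=0$.

The series $\Psi$ may satisfy equations that do not follow from (2.1). For instance, the formal solutions of $x_2+x_1\dot x_2=0$ near zero have $x_2=0$. We therefore work with all equations satisfied by $\Psi$.

Let $\mathcal A_0$ be the ring of germs of real-analytic functions of $(t,z)$ along $[a,b]\times\{0\}$. Set $\mathcal A_r:=\mathcal A_0[\dot z,\dots,z^{(r)}]$ and $\mathcal A:=\bigcup_r\mathcal A_r$, with $\partial$ acting as the total derivative. Then

$$\mathfrak p:=\{H\in\mathcal A\mid H(\Psi)=0\}$$

is a prime differential ideal containing the components of $\Phi$. Let $K$ be the fraction field of $\mathcal A/\mathfrak p\subset\mathcal B$.

The linearization of $H\in\mathcal A$ is the row of operators $H':=\sum_j(\nabla_{z^{(j)}}H)\partial^j$. Since $(\partial H)'=\partial\circ H'$, the $K$-span $\mathcal N$ of $\{H'\mid H\in\mathfrak p\}$ is a left submodule of $K[\partial]^{1\times n}$.

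We write $[G]$ for the differential ideal of $\mathcal A$ generated by a tuple $G$. The following lemma is an analytic version of Ritt's characteristic sets [22].

**Lemma 2.2** *There is a tuple $G=(G_1,\dots,G_l)$ in $\mathfrak p$ such that:*

(i) *$G_1',\dots,G_l'$ form a basis of the $K[\partial]$-module $\mathcal N$;*

(ii) *for each $H\in\mathfrak p$ there is $C\in\mathcal A\setminus\mathfrak p$ with $CH\in[G]$.*

**Proof.** Let $\mathfrak p_r:=\mathfrak p\cap\mathcal A_r$, let $K_r$ be the fraction field of $\mathcal A_r/\mathfrak p_r$, and let $\mathcal N_r$ be the $K$-span of $\{H'\mid H\in\mathfrak p_r\}$.

By the chain rule, a vector in $K^{n(r+1)}$ annihilating $\mathcal N_r$ defines a derivation $K_r\to K$. In characteristic zero this derivation extends to $K$. Since $\mathcal A$ is a polynomial ring over $\mathcal A_r$, the extension is again given by the chain rule. Hence the vector extends to one annihilating $\mathcal N$. It follows that $\mathcal N_r$ consists of all elements of $\mathcal N$ of order at most $r$.

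Order the variables $z_i^{(j)}$ first by $j$ and then by $i$. The *leader* of a nonzero row is the highest variable with a nonzero coefficient. The leaders of elements of $\mathcal N$ form a set closed under differentiation. For each $i$ occurring in this set, let $z_i^{(r_i)}$ be the lowest leader with index $i$.

Gaussian elimination over $K_{r_i}$ and clearing of denominators give $G_i\in\mathfrak p_{r_i}$ such that $G_i'$ has this leader. Here we use $\sum C_jH_j'=(\sum C_jH_j)'$ modulo $\mathfrak p$ for $H_j\in\mathfrak p$. Every leader occurs exactly once among the rows $\partial^jG_i'$. These rows therefore form a $K$-basis of $\mathcal N$, which proves (i). Those with $r_i+j\le r$ form a basis of $\mathcal N_r$.

The ring $\mathcal A_0$ is Noetherian [12], and hence so is $\mathcal A_r$. Localize $\mathcal A_r$ at the point $(a,0,\dots,0)$, whose ideal contains $\mathfrak p_r$. We obtain a regular local $\mathbb R$-algebra with residue field $\mathbb R$ that has derivations dual to a regular system of parameters. In such a ring the height of a prime ideal equals the rank of its Jacobian matrix modulo that ideal [17, §30].

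The column of $t$-derivatives may be omitted from this matrix, because $\partial H\in\mathfrak p$ for $H\in\mathfrak p$. So $\mathfrak p_r$ has height $\dim_K\mathcal N_r$. The elements $\partial^jG_i$ with $r_i+j\le r$ are that many and have independent differentials. They therefore generate the maximal ideal of the regular local ring $(\mathcal A_r)_{\mathfrak p_r}$, which proves (ii). $\triangle$

## 3 Controllability of the formal family

This section proves that the system $G=0$ has no uncontrollable part.

**Theorem 3.1** *Under (H1) and (H2), the $K[\partial]$-module $\mathcal M:=K[\partial]^{1\times n}/\mathcal N$ is free.*

The idea is that (H2) forces any uncontrollable mode to be fast along every small formal solution. On the other hand, the leading exponent of such a mode is affine in the highest derivative of the control, so it can be slowed down. Repeating this gives a contradiction.

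Since $\partial t=1$, the ring $K[\partial]$ is a simple principal ideal domain. A finitely generated module over it is the direct sum of a free module and a cyclic torsion module [6, Chapter 8]. Suppose that the theorem is false. Then

$$\mathcal M=K[\partial]\omega\oplus(\text{free module}),\qquad K[\partial]\omega\cong K[\partial]/K[\partial]Q,\qquad Q=\sum_{j=0}^sq_j\partial^j, \tag{3.1}$$

where $s\ge1$, $q_s\neq0$, and $\omega$ corresponds to $1$. After multiplication by scalars, $Q$ and a row representing $\omega$ have coefficients in $\mathcal A$. We regard the $q_j$ as elements of $\mathcal B$ and ignore the indices $j\ge1$ with $q_j=0$.

A *disc* is a triple $(k',U,\kappa)$. Here $k'\supset k$ is a differential field, $\kappa\ge1$ is rational, and $U$ is a finite sum of terms $\varepsilon^\alpha U_\alpha$ with rational $\alpha\ge1$ and $U_\alpha\in k'^n$. To a disc we associate the substitution

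$$u=U+\varepsilon^\kappa w, \tag{3.2}$$

where $w$ is a tuple of differential indeterminates and $\partial\varepsilon=0$.

This substitution is injective on $\mathcal B$. Indeed, let $b_d$ be the lowest nonzero homogeneous part of $b$. The part of degree $d$ in $w$ of the image of $b$ is $\varepsilon^{\kappa d}(b_d(w)+O(\varepsilon))$. We write the image of $b\ne0$ as

$$\varepsilon^{\operatorname{ord}b}\big(\widetilde b(w)+\text{higher powers of }\varepsilon\big),\qquad 0\ne\widetilde b\in k'\{w\}.$$

Let $E_0$ be an algebraic closure of $k'\langle w\rangle$, and let $E:=E_0\langle y\rangle$ with a new tuple $y$. Let $\delta$ be the derivation of $E$ over $k'$ with $\delta w^{(j)}=y^{(j)}$ and $\delta y^{(j)}=0$. It commutes with $\partial$. We write $E((\varepsilon))$ for Laurent series in $\varepsilon^{1/e}$, with $e$ as divisible as needed. Then (3.2) embeds $K$ in $E_0((\varepsilon))\subset\widehat E:=E((\varepsilon))$, and $\delta$ acts coefficientwise on series and on operators.

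**Lemma 3.2** *For every disc one has $\omega(\delta\Psi)=0$. Moreover, $q_0\neq0$ and $\operatorname{ord}q_0<\operatorname{ord}q_j$ for $j\ge1$.*

**Proof.** We work in the ring $E_0[\partial]((\varepsilon))$, which has no zero divisors. The matrix

$$B:=\Pi+M\Phi'(\Psi)=I+O(\varepsilon)$$

is invertible over this ring. Applying $\delta$ to (2.3) gives $\delta\Psi=\varepsilon^\kappa B^{-1}\Pi y$.

For $H\in\mathfrak p$ we have $H'\delta\Psi=\delta(H(\Psi))=0$, so $\mathcal NB^{-1}\Pi=0$. Since $Q\omega\in\mathcal N$ and $Q\ne0$, it follows that $\omega B^{-1}\Pi=0$. This proves the first claim and gives

$$\omega=\omega B^{-1}B=\omega B^{-1}M\Phi'.$$

The projection of $K[\partial]^{1\times n}$ onto the torsion summand in (3.1) is induced by right multiplication by some column $c$. The rows of $\Phi'$ lie in $\mathcal N$. Thus $\omega c=1+S_0Q$ and $\Phi'c=S_1Q$ for some $S_0,S_1$, and

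$$1=(\omega B^{-1}MS_1-S_0)\,Q .$$

The leading $\varepsilon$-coefficient of $Q$ therefore has a left inverse in $E_0[\partial]$. So it is an operator of order zero, which is the second claim. $\triangle$

For each disc define

$$\rho:=\min_{j\ge1}\frac{\operatorname{ord}q_j-\operatorname{ord}q_0}{j}>0,\qquad \chi(Z):=\widetilde q_0+\sum_{j\in\mathcal I}\widetilde q_jZ^j, \tag{3.3}$$

where $\mathcal I$ is the set of minimizing indices.

**Lemma 3.3** *Every root $\vartheta\in E_0$ of $\chi$ that is transcendental over $k'$ has the form $\vartheta=\alpha+\langle\beta,w^{(r)}\rangle$, where $r\ge1$, $\beta\ne0$, and $\alpha,\beta$ are algebraic over $k'(w,\dots,w^{(r-1)})$.*

**Proof.** *Step 1: a zero-curvature equation.* Identify rows of operators with one-forms in the $\mathrm dz_i^{(j)}$. The exterior derivative $\mathrm d$, taken with $t$ fixed, commutes with $\partial$. So does the contraction $\iota$ with $\delta\Psi$.

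Multiplying $Q$ on the left by an element outside $\mathfrak p$ does not change the roots of $\chi$. We may therefore assume that, over $\mathcal A$,

$$Q\omega=\sum_i\big(C_i\,\mathrm dH_i+H_i\,\omega_i\big)$$

with $H_i\in\mathfrak p$, functions $C_i$ and one-forms $\omega_i$. Apply $\mathrm d$, substitute $\Psi$, and apply $\iota$. On the right we obtain an element of $\widehat E\otimes\mathcal N$, since $H_i$ and $\iota\,\mathrm dH_i$ vanish. On the left, $\iota\,\partial^j\omega=0$ by Lemma 3.2. Hence

$$(\delta Q)\omega+Q(\iota\,\mathrm d\omega)=0\quad\text{in }\widehat E\otimes\mathcal M .$$

The free component of $\iota\,\mathrm d\omega$ in (3.1) is annihilated by $Q$, so it is zero. Thus $\iota\,\mathrm d\omega=\Theta\omega$ for some $\Theta\in\widehat E[\partial]$, and

$$\delta Q+Q\Theta\in\widehat E[\partial]\,Q. \tag{3.4}$$

*Step 2: isolating the root.* Put $Z:=\varepsilon^\rho\partial$. Call an operator *integral* if it is a polynomial in $Z$ whose coefficients contain no negative powers of $\varepsilon$. Since $\rho>0$, integral operators reduce at $\varepsilon=0$ to the commutative ring $E[Z]$. The operator $\varepsilon^{-\operatorname{ord}q_0}Q$ is integral, with reduction $\chi$.

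Write $\chi=\chi_2\chi_1$, where $\chi_1=(Z-\vartheta)^m$ and $\chi_2(\vartheta)\ne0$. Every polynomial of degree at most $s$ equals $\chi_2R_1+R_2\chi_1$ with $\deg R_1<m$ and $\deg R_2\le s-m$. Successive corrections, as in Hensel's lemma, give

$$\varepsilon^{-\operatorname{ord}q_0}Q=Q_2Q_1,\qquad Q_1=Z^m+c_1Z^{m-1}+\cdots,$$

where $Q_1,Q_2$ are integral with reductions $\chi_1,\chi_2$.

Let $Y$ be the remainder of $\delta Q_1+Q_1\Theta$ on right division by $Q_1$. By (3.4), $Q_2Y\in\widehat E[\partial]Q_1$. If $Y\ne0$, scale it by a power of $\varepsilon$ to be integral with nonzero reduction $\overline Y$. Division by the monic operator $Q_1$ preserves integrality, so $\chi_1$ divides $\chi_2\overline Y$. This is impossible, since $\deg\overline Y<m$. Thus (3.4) also holds for $Q_1$.

*Step 3: taking the trace.* The map $S\mapsto\delta S+S\Theta$ is now well defined on $\widehat E[\partial]/\widehat E[\partial]Q_1$. It satisfies the Leibniz rule for $\delta$ and commutes with $\partial$.

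Consider the generator $1\wedge\partial\wedge\dots\wedge\partial^{m-1}$ of the top exterior power. The induced action of $\partial$ multiplies it by $-\varepsilon^{-\rho}c_1$, and that of our map multiplies it by some $\theta\in\widehat E$. Commutation gives $\delta(-\varepsilon^{-\rho}c_1)=\partial\theta$. Since $c_1$ reduces to $-m\vartheta$, the coefficient of $\varepsilon^{-\rho}$ shows that $\delta\vartheta\in\partial E$.

Integration by parts now gives

$$\Big\langle\sum_j(-\partial)^j\nabla_{w^{(j)}}\vartheta,\ y\Big\rangle=\partial\theta_1\quad\text{for some }\theta_1\in E.$$

If $\theta_1$ involved any $y_i^{(j)}$, the right side would involve a derivative of $y$ of positive order. So $\theta_1\in E_0$, and

$$\sum_j(-\partial)^j\nabla_{w^{(j)}}\vartheta=0 . \tag{3.5}$$

Since $\vartheta$ is transcendental over $k'$, there is a largest $r$ with $\nabla_{w^{(r)}}\vartheta\ne0$. Equation (3.5) excludes $r=0$. The derivative of its left side in $w^{(2r)}$ is, up to sign, the Hessian of $\vartheta$ in $w^{(r)}$. This Hessian vanishes, which proves the lemma. $\triangle$

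Call a disc *active* if $\deg\widetilde q_j\ne\deg\widetilde q_0$ for some $j\in\mathcal I$, where $\deg$ is the total degree in $w$ and its derivatives.

**Lemma 3.4** *For an active disc there are a differential field $k''\supset k'$ and $w^*\in k''^n$ such that $m_0>m_j$ for some $j\in\mathcal I$. Here $m_j$ is the lowest degree occurring in $\widetilde q_j(w^*+w)$.*

**Proof.** If all roots of $\chi$ were algebraic over $k'$, the ratios $\widetilde q_j/\widetilde q_0$, $j\in\mathcal I$, would lie in $k'$. The disc would then not be active. So there is a root $\vartheta=\alpha+\langle\beta,w^{(r)}\rangle$ as in Lemma 3.3, say with $\beta_1\ne0$.

Let $k_1:=k'(w,\dots,w^{(r-1)})$, and let $k_2$ be a finite Galois extension of $k_1$ containing $\alpha$ and the $\beta_i$. Set

$$k'':=k_2\big(w_i^{(j)}\mid i\ge2,\ j\ge r\big).$$

Extend the derivation of $k'$ to $k''$ by $w_i^{(j)}\mapsto w_i^{(j+1)}$, with the single exception

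$$w_1^{(r-1)}\mapsto-\Big(\alpha+\sum_{i\ge2}\beta_iw_i^{(r)}\Big)\Big/\beta_1 .$$

Let $w^*$ be the copy of $w$ in $k''$. Its derivatives of order below $r$ are algebraically independent over $k'$. Hence the order of vanishing at $w^*$ is a valuation of $k'\langle w\rangle$ that is zero on $k_1\setminus\{0\}$.

The minimal polynomial of $\vartheta$ over $k'\langle w\rangle$ is the product of the factors $Z-\alpha'-\langle\beta',w^{(r)}\rangle$ over the conjugates $(\alpha',\beta')$ of $(\alpha,\beta)$. Its constant term lies in $k_1[w^{(r)}]$ and vanishes at $w^*$. Extend the valuation to $E_0$. Then some conjugate $\vartheta'$ of $\vartheta$ has positive valuation. The equation $\widetilde q_0=-\sum_{j\in\mathcal I}\widetilde q_j\vartheta'^j$ gives the claim. $\triangle$

**Proof of Theorem 3.1.** For fixed $U$, let $a_{jd}$ be the $\varepsilon$-order of the part of $q_j(U+w)$ of degree $d$ in $w$. Then

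$$\operatorname{ord}q_j=\min_d\,(a_{jd}+d\kappa). \tag{3.6}$$

Only finitely many $d$ matter, because $a_{jd}\ge0$ with equality at the lowest degree of $q_j$. The minimizing $d$ are exactly the degrees occurring in $\widetilde q_j$. So (3.6) is piecewise affine in $\kappa$. Its left slope is the highest degree in $\widetilde q_j$, and its right slope is the lowest.

The disc $(k,0,1)$ is active by Lemma 3.2, since there $\deg\widetilde q_j=\operatorname{ord}q_j$.

Given an active disc $(k',U,\kappa)$, take $w^*$ from Lemma 3.4 and put $U^+:=U+\varepsilon^\kappa w^*$. This change of center preserves the orders at $\kappa$ and makes their right slopes equal to $m_j$. Increase $\kappa$ up to the first breakpoint $\kappa^+>\kappa$ of any of the functions (3.6).

On this interval the quotients in (3.3) are affine. One of those that are minimal at $\kappa$ has slope $(m_j-m_0)/j\le-1/s$. Since $\rho$ stays positive, $\kappa^+$ is finite. It is also rational, and

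$$0<\rho^+\le\rho-(\kappa^+-\kappa)/s . \tag{3.7}$$

Any quotient that is minimal at $\kappa^+$ has decreased on $[\kappa,\kappa^+]$, so its index satisfies $m_j<m_0$. At $\kappa^+$ we have $\deg\widetilde q_j=m_j$ for all $j$. Hence $(k'',U^+,\kappa^+)$ is active.

We obtain an infinite sequence of active discs with $\kappa_1<\kappa_2<\cdots$. By (3.7) the $\kappa_i$ are bounded. The degrees of the $\widetilde q_j$ do not increase along the sequence, so they are eventually constant. From then on, at each stage,

$$\widetilde q_j(w)=H_j(w-w^*)\quad\text{with }H_j\text{ homogeneous}.$$

Since $\kappa_i$ is a breakpoint, some $\widetilde q_j$ is not homogeneous; let $d$ be its degree. Its part of degree $d-1$ is, up to sign, the derivative of $H_j$ in the direction of the jet of $w^*$. This part is nonzero, for otherwise $H_j(w-w^*)=H_j(w)$.

By (3.6), $\kappa_i=a_{j,d-1}-a_{jd}$. Hence $\kappa_i$ lies in the additive group generated by the exponents of the current center, and so in the group generated by $\kappa_1,\dots,\kappa_{i-1}$. It follows that all the $\kappa_i$ have a common denominator. This is impossible for a bounded strictly increasing sequence. $\triangle$

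**Corollary 3.5** *There are $D\in\mathcal A\setminus\mathfrak p$ and matrices $S,T$ over $\mathcal A[\partial]$ such that*

$$G'S=D\cdot I+T, \tag{3.8}$$

*and the coefficients of $T$ and the components of $D\Phi$ belong to $[G]$.*

**Proof.** By Theorem 3.1 and Lemma 2.2(i), the matrix $G'$ has a right inverse over $K[\partial]$. Compose it on the right with a high power $D_1$ of a common denominator, and lift the coefficients to $\mathcal A$. This gives $G'S_1=D_1I+T_1$, where the coefficients of $T_1$ lie in $\mathfrak p$.

By Lemma 2.2(ii), some $C\notin\mathfrak p$ multiplies these coefficients and the components of $\Phi$ into $[G]$. Compose on the right with $C^j$, where $j\ge1$ exceeds the order of $T_1$, and put $D:=D_1C^j$. $\triangle$

## 4 Convergent approximations and local controllability

Identity (3.8) suggests Newton's method, but the denominator $D$ may vanish at some times. We first make the residual vanish to high order at these times, and then check that the iteration preserves this property.

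Let $\mathcal O_\eta$ be the ring of germs of real-analytic functions of $(t,\eta)$ along $[a,b]\times\{0\}\subset\mathbb R\times\mathbb R^m$, where $m\ge0$. Let $\mathcal R$ be the ring of convergent power series in $\eta$. We use Artin's theorem [1] in the following form: *if a finite system of convergent equations $H(\xi,Y)=0$ has a formal power series solution $Y(\xi)$ with $Y(0)=0$, then it has a convergent solution with $Y(0)=0$.*

**Lemma 4.1** *Let $\widehat z\in\sigma\,\mathcal O_\eta[[\sigma]]^n$ satisfy*

$$G(\widehat z)=0,\qquad D(\widehat z)=\sigma^d\big(D_0(t,\eta)+O(\sigma)\big),\qquad D_0(\cdot,0)\not\equiv0 .$$

*Then (2.1) has a solution $z(t,\sigma,\eta)$, real-analytic near $[a,b]\times\{0\}\times\{0\}$, that agrees with $\widehat z$ to any prescribed order in $\sigma$.*

**Proof.** Let $r\ge1$ bound the orders of all derivatives and operators in Corollary 3.5, including those in the expressions showing membership in $[G]$. Put $s:=4r+2$ and fix an integer $\nu\ge2d+2$.

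*Step 1: the initial approximation.* Weierstrass preparation at the finitely many zeros of $D_0(\cdot,0)$ gives $D_0=W_0Y_0$. Here $Y_0$ is a unit of $\mathcal O_\eta$, and $W_0\in\mathcal R[t]$ is monic with all roots in $[a,b]$ when $\eta=0$. Elements of $\mathcal O_\eta$ can be divided uniquely with remainder by powers of $W_0$. Recursion in the powers of $\sigma$ then gives

$$D(\widehat z)=\sigma^d\,\widehat W\widehat Y,\qquad \widehat z=\widehat P+\widehat W^{s+r}\widehat X .$$

Here $\widehat W$ is monic in $t$ and reduces to $W_0$ at $\sigma=0$, while $\widehat P=O(\sigma)$ is a polynomial in $t$ of degree below $(s+r)\deg W_0$. Both have coefficients in $\mathcal R[[\sigma]]$.

For a monic $W$ near $W_0(\cdot,0)$ and a small polynomial $P$ with these degree bounds, consider the conditions

$$W^s\ \text{divides}\ G(P),\qquad W\ \text{divides}\ D(P). \tag{4.1}$$

By Weierstrass division, the remainders depend analytically on the coefficients of $W$ and $P$. So (4.1) is a finite analytic system. The pair $(\widehat W,\widehat P)$ solves it, because the derivatives of $\widehat z-\widehat P$ up to order $r$ are divisible by $\widehat W^s$ and formal division is unique.

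Write the unknown coefficients as the truncations of the formal ones at order $\nu$, plus $\sigma^\nu$ times new unknowns. Artin's theorem, applied to the new unknowns, gives a solution $(W,P)$ of (4.1). It is analytic in $(\sigma,\eta)$ and congruent to $(\widehat W,\widehat P)$ modulo $\sigma^\nu$.

Let $X$ be the truncation of $\widehat X$ at order $\nu$, and put $z_0:=P+W^{s+r}X$. Then $z_0\equiv\widehat z$ modulo $\sigma^\nu$. The residual $G(z_0)=O(\sigma^\nu)$ is divisible by $W^s$. Also $D(z_0)=\sigma^dWY$, with $Y$ analytic and $Y|_{\sigma=0}=Y_0$.

*Step 2: the iteration.* For $\tau>0$ let

$$V_j:=\{t\in\mathbb C\mid \operatorname{dist}(t;[a,b])<\tau(1+2^{-j})\}.$$

Choose $\tau$ so that, for small complex $(\sigma,\eta)$, all functions above are holomorphic near $\overline V_0$ and $Y$ is bounded away from zero there. For small $(\sigma,\eta)$ the roots of $W$ lie within $\tau/2$ of $[a,b]$. By the maximum principle, exact division by $W$ is then bounded in the supremum norm on $V_j$, uniformly in $j$.

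For $\sigma\ne0$ define

$$z_{j+1}:=z_j-S(z_j)\Big(\frac{G(z_j)}{D(z_j)}\Big),\qquad \gamma_j:=\sup_{V_j}|G(z_j)| .$$

We claim that, for small $\sigma$, each $z_j$ is holomorphic on $V_j$ and satisfies:

(a) the derivatives of $z_j-z_0$ up to order $r$ are bounded by $|\sigma|^{d+1}$ on $V_j$;

(b) $W^s$ divides $G(z_j)$, and $W$ divides $D(z_j)$;

(c) $\gamma_j\le32^{-rj}\gamma_0$.

These hold for $j=0$. Assume them up to $j$. The constants $C$ below do not depend on $j,\sigma,\eta$.

By (a) and (b), $D(z_j)/W=\sigma^dY+O(|\sigma|^{d+1})$. Hence $G(z_j)/D(z_j)$ is holomorphic, divisible by $W^{s-1}$, and bounded by $C|\sigma|^{-d}\gamma_j$. Apply Cauchy's estimates twice, using a domain halfway between $V_j$ and $V_{j+1}$. The derivatives of $z_{j+1}-z_j$ up to order $r$ are then bounded on $V_{j+1}$ by

$$C\,4^{rj}|\sigma|^{-d}\gamma_j . \tag{4.2}$$

They are also divisible by $W^{s-1-2r}=W^{s/2}$. By (c), the bounds (4.2) sum to $O(|\sigma|^{\nu-d})$, which gives (a) for $j+1$.

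Taylor's formula and (3.8) give

$$G(z_{j+1})=-T(z_j)\Big(\frac{G(z_j)}{D(z_j)}\Big)+\mathcal Q_j,$$

where $\mathcal Q_j$ is a quadratic form in the derivatives of $z_{j+1}-z_j$ up to order $r$, with bounded holomorphic coefficients. The coefficients of $T(z_j)$ are bounded holomorphic combinations of the derivatives of $G(z_j)$ up to order $r$. Both terms are therefore divisible by $W^s$. Since $W$ also divides $D(z_{j+1})-D(z_j)$, we obtain (b).

The same formula gives

$$\gamma_{j+1}\le C\,16^{rj}|\sigma|^{-2d}\gamma_j^2\le C|\sigma|^{\nu-2d}\gamma_j,$$

which proves (c).

The iterates thus converge uniformly for $\operatorname{dist}(t;[a,b])<\tau$. The limit $z$ satisfies $G(z)=0$ and $D(z)\not\equiv0$. Since the components of $D\Phi$ lie in $[G]$, we get $\Phi(z)=0$.

The iterates depend holomorphically on $\sigma\ne0$ and $\eta$, and they are real for real arguments. The bound $z-z_0=O(|\sigma|^{\nu-d})$ removes the singularity at $\sigma=0$. As $\nu$ is arbitrarily large, the lemma follows. $\triangle$

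We can now prove the linearization principle.

**Theorem 4.2** *Let (H1) and (H2) hold.*

(i) *For every $\zeta\in\mathcal Z$ there is a family $z(t,\sigma)$ of solutions of (2.1), analytic near $[a,b]\times\{0\}$, with $z=\bar z+\sigma\zeta+O(\sigma^2)$.*

(ii) *There is $\zeta_*\in\mathcal Z$ with $\zeta_*(a)=\zeta_*(b)=0$ having the following property. For any $\zeta_0,\dots,\zeta_m\in\mathcal Z$ and all but finitely many $c\in\mathbb R$, there is a family of solutions of (2.1), analytic near $[a,b]\times\{0\}\times\{0\}$, of the form*

$$z(t,\sigma,\eta)=\bar z(t)+\sigma\Big(\zeta_0(t)+c\,\zeta_*(t)+\sum_{i=1}^m\eta_i\zeta_i(t)\Big)+O(\sigma^2). \tag{4.3}$$

**Proof.** A polynomial $u(t)$ vanishing to a given order at $a$ and $b$ can have any finite jet at an interior point. So every nonzero element of $\mathcal O\{u\}$ takes a nonzero value in $\mathcal O$ at some such polynomial.

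(i) By the injectivity of (3.2), the series $D(\Psi(\sigma\zeta+\sigma^2w))$ is nonzero. Choose a polynomial $w(t)$ at which its leading coefficient does not vanish identically. Then apply Lemma 4.1 with $m=0$ to $\widehat z=\Psi(\sigma\zeta+\sigma^2w(t))$.

(ii) Let $D_*$ be the lowest nonzero homogeneous part of $D(\Psi)$, of degree $d$. Choose a polynomial $u_*$ with $D_*(u_*)\not\equiv0$ that vanishes at $a$ and $b$ to an order exceeding that of $\Pi$. Put $\zeta_*:=\Pi u_*$.

The expression $D_*(\zeta_0+cu_*)$ is a polynomial in $c$ with leading coefficient $D_*(u_*)$. So it is nonzero for all but finitely many $c$. For these $c$, apply Lemma 4.1 to

$$\widehat z=\Psi\Big(\sigma\Big(\zeta_0+cu_*+\sum_i\eta_i\zeta_i\Big)\Big).\qquad\triangle$$

The first consequence extends the classical linear test for local controllability. Endpoint values of an implicit system are restricted by hidden constraints, so the test concerns the coordinates that are free in the linearization.

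**Corollary 4.3** *Assume (H1) and (H2). Let $E_a$ and $E_b$ be linear maps that are surjective on $\{\zeta(a)\mid\zeta\in\mathcal Z\}$ and $\{\zeta(b)\mid\zeta\in\mathcal Z\}$, respectively. Then there is $C>0$ such that, for every small $y=(y_a,y_b)$, system (2.1) has an analytic solution $z$ with*

$$E_a(z(a)-\bar z(a))=y_a,\qquad E_b(z(b)-\bar z(b))=y_b,\qquad \|z-\bar z\|_\infty\le C|y| .$$

*In particular, this applies on any time interval at every equilibrium of an autonomous analytic system whose linearization satisfies the Hautus condition.*

**Proof.** The map $\mathcal E\zeta:=(E_a\zeta(a),E_b\zeta(b))$ is surjective on $\mathcal Z$. To see this, apply $\Pi$ to a polynomial that matches one element of $\mathcal Z$ to high order at $a$ and another at $b$.

Given a unit vector $y^0$, choose $\zeta_0$ with $\mathcal E\zeta_0=y^0$, and choose $\zeta_1,\dots,\zeta_m$ mapped to the standard basis. For the family (4.3),

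$$\sigma^{-1}\mathcal E(z-\bar z)=y^0+\eta+O(\sigma).$$

By the implicit function theorem, $\mathcal E(z-\bar z)$ takes the value $\sigma y'$ for all $(\sigma,y')$ near $(0,y^0)$, with $\|z-\bar z\|_\infty=O(|\sigma|)$. Compactness of the unit sphere completes the proof. $\triangle$

## 5 Tools of variational analysis

We use the constructions employed in [18]; see [23] for their calculus. For a closed set $\Sigma$ in a Euclidean space, $\widehat N(s;\Sigma)$ is the cone of Fréchet normals. The *limiting normal cone* $N(\bar s;\Sigma)$ consists of the limits of Fréchet normals at points of $\Sigma$ tending to $\bar s$. The limiting subdifferential of $\varphi$ is denoted by $\partial\varphi$.

Let $\varphi$ be locally Lipschitz, let $\Omega$ be closed, and let $\bar e\in\Omega$. Put

$$\Sigma:=\{(e,\alpha)\mid e\in\Omega,\ \varphi(e)-\varphi(\bar e)+\alpha\le0\},\qquad\bar s:=(\bar e,0). \tag{5.1}$$

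This is a reflected epigraph of $\varphi$ plus the indicator of $\Omega$. The sum rules for limiting and horizon subgradients [23, Corollary 10.9] give

$$(\gamma,\lambda)\in N(\bar s;\Sigma)\ \Longrightarrow\ \lambda\ge0,\quad\gamma\in\lambda\,\partial\varphi(\bar e)+N(\bar e;\Omega). \tag{5.2}$$

The next lemma is a version of the usual penalization argument, adapted to families of the form (4.3).

**Lemma 5.1** *Let $\Sigma$ be closed and $\bar s\in\Sigma$. Let $\mathcal C$ be a nonempty set such that each nonzero $\theta\in N(\bar s;\Sigma)$ satisfies $\langle\theta,c\rangle<0$ for some $c\in\mathcal C$. Then there are $c_1,\dots,c_m\in\mathcal C$, a number $\beta>0$ and a neighborhood $V$ of $\bar s$ with the following property.*

*Suppose $\sigma,R>0$, and let $\Gamma\colon\eta^0+[0,R]^m\to V$ be a $C^1$ map with*

$$|\partial\Gamma/\partial\eta_i-\sigma c_i|\le\beta\sigma\ \text{ for all }i,\qquad \operatorname{dist}(\Gamma(\eta^0);\Sigma)<\beta\sigma R .$$

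*Then $\Gamma(\eta)\in\Sigma$ at some point of the cube with $|\eta-\eta^0|_1\le\operatorname{dist}(\Gamma(\eta^0);\Sigma)/(\beta\sigma)$.*

**Proof.** By compactness there are $c_1,\dots,c_m$ and $\beta$ with $\min_i\langle\theta,c_i\rangle<-3\beta$ for all unit $\theta\in N(\bar s;\Sigma)$. If $y\notin\Sigma$ and $s$ is a nearest point of $\Sigma$, then $(y-s)/|y-s|$ is a Fréchet normal at $s$. So it satisfies the same inequality when $y$ lies in a small neighborhood $V$ of $\bar s$.

Let $\eta$ minimize $\operatorname{dist}(\Gamma(\eta);\Sigma)+\beta\sigma|\eta-\eta^0|_1$ over the cube. Comparison with $\eta^0$ gives the stated bound, and so $|\eta-\eta^0|_1<R$. If $\Gamma(\eta)\notin\Sigma$, increasing a suitable $\eta_i$ lowers the first term at a rate of at least $2\beta\sigma$. It raises the second term only at the rate $\beta\sigma$, which contradicts minimality. $\triangle$

## 6 Optimality conditions for implicit differential inclusions

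We return to problem $(P)$ and add the following assumption.

**(H3)** $\varphi$ is locally Lipschitz, $\Omega$ is closed, and $f$ and $h$ are continuously differentiable.

Local minimizers are understood in the norm $\|z\|_\infty$; the proof uses only analytic competitors. We write

$$e(z):=(x(a),x(b)),\qquad \bar e:=e(\bar z),\qquad T_i:=\{t\in[a,b]\mid h_i(\bar z(t),t)=0\}.$$

Functions and measures on $[a,b]$ are extended by zero to $\mathbb R$.

**Theorem 6.1** *Let $\bar z=(\bar x,\bar v)$ be a local minimizer of $(P)$ under (H1)–(H3). Then there are a number $\lambda\ge0$, a vector $\gamma=(\gamma_a,\gamma_b)$, nonnegative measures $\mu_i$ supported on $T_i$, and distributions $p,\pi$ supported in $[a,b]$, of order at most that of $M$, such that*

$$\lambda+|\gamma|+\|\mu\|>0, \tag{6.1}$$

$$\gamma\in\lambda\,\partial\varphi(\bar x(a),\bar x(b))+N((\bar x(a),\bar x(b));\Omega), \tag{6.2}$$

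$$\Big(\frac{d}{dt}[A^*p]-\gamma_a\delta_a-\gamma_b\delta_b,\ p\Big)=\lambda\nabla f+\nabla g^*\pi+\nabla h^*\mu\quad\text{on }\mathbb R . \tag{6.3}$$

**Proof.** Put $\ell(\zeta):=\int_a^b\langle\nabla f,\zeta\rangle\,dt$. We first find $\lambda,\gamma,\mu$ satisfying (6.1) and (6.2) such that

$$\Lambda(\zeta):=\lambda\ell(\zeta)+\langle\gamma,e(\zeta)\rangle+\sum_i\int\langle\nabla h_i,\zeta\rangle\,d\mu_i=0\quad\text{for all }\zeta\in\mathcal Z . \tag{6.4}$$

Let $\mathcal Z_-$ be the convex cone of $\zeta\in\mathcal Z$ with $\langle\nabla h_i,\zeta\rangle<0$ on $T_i$ for every $i$. If $\mathcal Z_-$ is empty, the subspace $\{\nabla h\,\zeta\mid\zeta\in\mathcal Z\}$ misses the open negative cone of $\prod_iC(T_i)$. Separation then gives (6.4) with $\mu\ne0$, $\lambda=0$ and $\gamma=0$.

Now suppose $\mathcal Z_-\neq\emptyset$. Take $\Sigma$ and $\bar s$ from (5.1), and set

$$\mathcal C:=\{(e(\zeta),\ \ell(\zeta)+\alpha)\mid\zeta\in\mathcal Z_-,\ \alpha>0\}.$$

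We claim that some nonzero $(\gamma,\lambda)\in N(\bar s;\Sigma)$ is nonnegative on $\mathcal C$. Suppose not. Then Lemma 5.1 provides points $c_i=(e(\zeta_i),\ell(\zeta_i)+\alpha_i)\in\mathcal C$.

Apply the lemma first to $\Gamma(\eta)=\bar s+\sigma\sum\eta_ic_i$, with $\eta^0=(1,\dots,1)$ and a fixed $R>|\sum c_i|/\beta$. For small $\sigma>0$ we obtain $\eta^\sigma\in[1,1+R]^m$ with

$$\bar s+\sigma\sum_i\eta_i^\sigma c_i\in\Sigma .$$

Along a sequence $\sigma\downarrow0$ we have $\eta^\sigma\to\bar\eta$. Put $\zeta_0:=\sum\bar\eta_i\zeta_i\in\mathcal Z_-$ and $\bar\alpha:=\sum\bar\eta_i\alpha_i>0$.

Choose a number $c$ allowed in Theorem 4.2(ii), so small that $\zeta_0+c\zeta_*\in\mathcal Z_-$ and $c\,\ell(\zeta_*)<\bar\alpha$. After translating $\eta$, we obtain an analytic family of solutions

$$z(\sigma,\eta)=\bar z+\sigma\Big(c\zeta_*+\sum_i\eta_i\zeta_i\Big)+O(\sigma^2),\qquad\eta\text{ near }\bar\eta .$$

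Since $e(\zeta_*)=0$, the map

$$\Gamma(\eta):=\Big(e(z(\sigma,\eta)),\ \sigma\sum_i\eta_i\big(\ell(\zeta_i)+\alpha_i\big)\Big)$$

differs from $\bar s+\sigma\sum\eta_ic_i$ by $O(\sigma^2)$ in $C^1$. Apply Lemma 5.1 again, now with $\eta^0=\eta^\sigma$ and a small fixed $R$. It gives $\eta=\eta^\sigma+O(\sigma)$ with $\Gamma(\eta)\in\Sigma$.

The corresponding solution $z$ satisfies (1.3) and equals $\bar z+\sigma(\zeta_0+c\zeta_*)+o(\sigma)$ uniformly. For small $\sigma$ it satisfies $h_i\le0$. This holds near $T_i$ because the direction lies in $\mathcal Z_-$, and elsewhere by continuity. By the definition of $\Sigma$,

$$J[x]-J[\bar x]\le-\sigma\big(\ell(\zeta_0)+\bar\alpha\big)+\sigma\,\ell(\zeta_0+c\zeta_*)+o(\sigma)<0 .$$

This contradicts optimality and proves the claim.

The pair $(\gamma,\lambda)$ satisfies (6.2) by (5.2). The functional $\Lambda_0:=\lambda\ell+\langle\gamma,e(\cdot)\rangle$ is nonnegative on $\mathcal Z_-$. Hence the subspace $\{(\Lambda_0\zeta,\nabla h\,\zeta)\mid\zeta\in\mathcal Z\}$ misses the open negative cone of $\mathbb R\times\prod_iC(T_i)$. It is therefore annihilated by a nonzero nonnegative functional. The first component of this functional is positive, because $\mathcal Z_-\ne\emptyset$. Dividing by it gives (6.4).

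Finally, (6.4) says that $\Lambda\Pi=0$ on analytic functions, and so by density on smooth ones. Thus $\Lambda=\Lambda ML$. Define $(p,\pi):=-\Lambda\circ M$. Since $\Lambda$ is a measure on $[a,b]$, these distributions have the stated support and order. For all smooth $\zeta$,

$$\Lambda(\zeta)+\langle p,\,A\dot\zeta_x-\zeta_v\rangle+\langle\pi,\nabla g\,\zeta\rangle=0, \tag{6.5}$$

which is (6.3). $\triangle$

Where the multipliers are functions, (6.3) gives an Euler-Lagrange inclusion of the type proposed in [18], with no convexification.

**Corollary 6.2** *In Theorem 6.1, suppose that $\pi$ and $\mu$ are locally integrable functions on an open interval $I\subset(a,b)$. Then $A^*p$ is locally absolutely continuous on $I$, and*

$$\Big(\frac{d}{dt}[A^*p(t)],\,p(t)\Big)\in\lambda\nabla f+\widehat N\big(\bar z(t);\operatorname{gph}F(\cdot,t)\big)\quad\text{a.e. }t\in I .$$

*If $F$ is convex-valued, then $\bar v(t)$ maximizes $\langle p(t)-\lambda\nabla_vf,\,v\rangle$ over $F(\bar x(t),t)$ for a.e. $t\in I$. If $f$ is analytic, then $p$ and $\pi$ are analytic on every open subinterval of $(a,b)$ on which no inequality is active.*

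**Proof.** Consider a combination of the gradients of $g$ and of the active $h_i$, the latter with nonnegative coefficients. It is always a Fréchet normal to the graph of (1.4), which gives the inclusion. Its $v$-component is a Fréchet normal to $F(\bar x(t),t)$, which gives the maximum condition. Where no inequality is active, $(p,\pi)=-\lambda M^*\nabla f$. $\triangle$

If $\pi$ and $\mu$ are integrable functions on $\mathbb R$, the jumps in (6.3) give $\gamma=(A^*p(a+),-A^*p(b-))$. Then (6.2) is the usual transversality condition.

Theorem 4.2 also gives a second-order condition.

**Corollary 6.3** *In Theorem 6.1, suppose that no inequality is active, that $\Omega=\{\psi=0\}$, and that $\varphi,\psi,f$ are $C^2$. Suppose also that $\zeta\mapsto\nabla\psi(\bar e)e(\zeta)$ is surjective on $\mathcal Z$. Then one can take $\lambda=1$ and $\gamma=\nabla(\varphi+\langle\beta,\psi\rangle)(\bar e)$ for some $\beta$. For all $\zeta\in\mathcal Z$ with $\nabla\psi(\bar e)e(\zeta)=0$,*

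$$\nabla^2(\varphi+\langle\beta,\psi\rangle)(\bar e)\big(e(\zeta),e(\zeta)\big)+\int_a^b\nabla^2f(\zeta,\zeta)\,dt+\big\langle\pi,\nabla^2g(\zeta,\zeta)\big\rangle\ge0 .$$

**Proof.** Here $\mu=0$ and $\gamma=\lambda\nabla\varphi+\nabla\psi^*\beta$. If $\lambda=0$, then (6.4) and surjectivity give $\beta=0$, contrary to (6.1).

In (4.3) take $\zeta_0=\zeta$, and take $\zeta_1,\dots,\zeta_m$ mapped to a basis by $\nabla\psi(\bar e)e(\cdot)$. The implicit function theorem solves $\sigma^{-1}\psi(e(z))=0$ with $\eta=O(\sigma)$. Along this feasible curve, $J$ equals the Lagrangian $J+\langle\beta,\psi\rangle+\langle(p,\pi),\Phi\rangle$. The first derivative of the Lagrangian vanishes by (6.5). Expansion to second order gives the inequality for $\zeta+c\zeta_*$, and we let $c\to0$. $\triangle$

We now show that neither controllability nor analyticity of $g$ can be omitted from Theorems 4.2 and 6.1. In both examples $x_2,x_3$ are complex, and the dynamics is written as (1.2) with single-valued $F$ and zero rows in $A$. The first example uses the delayed loss of stability discovered by Shishkova [24]; see also [20].

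**Example 6.4** On $[-2,2]$, minimize $-x_1(2)$ subject to

$$\dot x_1=0,\qquad\dot x_2=x_3,\qquad0=(t+i)x_2+x_1-x_1x_3 .$$

This is (1.5) without its control. Suppose $x_1=\varepsilon>0$, and put $P(t):=\exp(-(t^2/2+it)/\varepsilon)$. Then $\frac{d}{dt}(Px_2)=P$. The integral of $P$ over $\mathbb R$ is $\sqrt{2\pi\varepsilon}\,e^{-1/(2\varepsilon)}$, and the two tails contribute at most $\varepsilon e^{-2/\varepsilon}$. Hence

$$\sqrt{2\pi\varepsilon}\,e^{-1/(2\varepsilon)}\le\big(|x_2(2)|+|x_2(-2)|+\varepsilon\big)e^{-2/\varepsilon}.$$

If $|x_2(\pm2)|\le1$, this fails for all $\varepsilon$ up to some $\varepsilon_0>0$. So $\bar x=0$ is a global minimizer under the inactive endpoint constraints $|x_2(\pm2)|\le1$ and $x_1(2)\le\varepsilon_0$.

The linearized system has a solution with $\zeta_1=1$ and $\zeta_2=-1/(t+i)$. It is not tangent to any family of exact solutions as in Theorem 4.2(i). Inserting it in (6.5) gives $\lambda=0$, and then $\gamma=0$. The operator $L$ is surjective on smooth functions, so (6.5) also gives $p=\pi=0$.

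The problem has polynomial data and is stable with respect to relaxation. It becomes autonomous, with a square matrix $A$, if time is added as a state with fixed initial value. The added adjoint variable is constant and vanishes at $t=2$. Thus the conditions of [18, Remark 6.3] hold here only with zero multipliers.

**Example 6.5** On $[0,1]$, minimize $-x_1(1)$ subject to $x_1(0)=0$ and

$$\dot x_1=x_4,\qquad\dot x_2=x_3,\qquad x_2=\sum_{j\ge1}\chi_j(x_1)\big(\alpha_j(t)x_3+\beta_j(t)\big).$$

The $\chi_j$ are smooth, have disjoint compact supports in $(0,\infty)$, and equal $1$ on $B_j:=[2^{-j},3\cdot2^{-j-1}]$. With $k_j:=2^{j+3}\pi$, the coefficients are

$$\alpha_j(t):=\frac{\varepsilon_j}{i+\sin k_jt},\qquad\beta_j(t):=-\alpha_j(t)\exp\big(it/\varepsilon_j-\varepsilon_j^{-1/2}\big).$$

Choose $\varepsilon_j>0$ so small that $\chi_j\alpha_j$ and $\chi_j\beta_j$ have $C^j$ norms below $2^{-j}$, and that

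$$\frac{\pi}{k_j}\exp\big(-\varepsilon_j^{-1/2}\big)>2\exp\Big(-\frac1{k_j\varepsilon_j}\Big). \tag{6.6}$$

The equations are then $C^\infty$. Their linearization at $0$ is $\dot\zeta_1=\zeta_4$, $\dot\zeta_2=\zeta_3$, $\zeta_2=0$, which satisfies (H2).

Suppose that a feasible arc with $|x_2|,|x_4|\le1$ has $x_1(1)>0$. For large $j$, the component $x_1$ crosses $B_j$, and so stays in $B_j$ for a time of at least $2^{-j-1}=4\pi/k_j$. During this time

$$\frac{d}{dt}(Px_2)=|P|\exp\big(-\varepsilon_j^{-1/2}\big),\qquad P(t):=\exp\frac{k_j^{-1}\cos k_jt-it}{\varepsilon_j}.$$

Integrate between two consecutive minima of $\cos k_jt$. Since $|P|\ge1$ on half of this period, we contradict (6.6).

Hence $\bar x=0$ is a local minimizer, and no small solution starting from $x_1(0)=0$ reaches $x_1(1)>0$. In the linearization $\zeta_1$ is arbitrary, so (6.2) and (6.4) force $\lambda=0$ and $\gamma=0$. The conclusions of Theorem 4.2, Corollary 4.3 and Theorem 6.1 all fail for this $C^\infty$ system.

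**Remark 6.6** Since $\Omega$ is an arbitrary closed set, Theorem 6.1 applies to minimizers that are analytic on each of finitely many closed subintervals, such as bang-bang arcs. One maps the subintervals affinely onto a common interval and includes the junction conditions in $\Omega$. Then (H1) and (H2) are required on each piece, and the junction multipliers are counted in (6.1).

The method of steps likewise reduces the neutral inclusion

$$\frac{d}{dt}[A_0x(t)-A_1x(t-\Delta)]\in F(x(t),x(t-\Delta),t)$$

to (1.2), provided that $F$ has the form (1.4), the initial tail is analytic, and $b-a$ is a multiple of $\Delta$. Theorem 6.1 applies whenever the stacked system satisfies (H1)–(H3). The matrix $A_0$, which is the identity in [18], may then be singular.
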